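# Individual Regret in Cooperative Nonstochastic Bandits with Malicious Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ honest agents that play the same nonstochastic bandit, with $A$ actions and horizon $T$, over a communication graph that also contains malicious agents. The malicious agents know the losses in advance, watch the honest agents play, and may be the majority in every neighborhood. We assume that the honest agents are connected among themselves and have degree at most $d$. Our algorithm, Coop-Relay, gives every honest agent regret
$$\tilde O\big(\sqrt{AT/m}+(dA)^{1/4}\sqrt T+A^{3/2}\big).$$
For constant $d\ge3$ and $T\ge A^{5/2}$, we prove a lower bound that matches this up to logarithmic factors. The main tool is a way to pass advice through $r$ consecutive bandit learners, none of which knows whom to trust, at a cost that grows as $\sqrt r$ instead of $r$.

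We also treat adaptive losses and unbounded degrees. If each honest agent has at most $b$ malicious neighbors, the regret is $\tilde O\big(\sqrt{AT/m}+(A^{1/3}+(bA)^{1/4})\sqrt T+A\big)$.

## 1 Introduction

In the nonstochastic Multi-Armed Bandit (MAB) problem, a learner repeatedly picks one of $A$ actions against an arbitrary loss sequence and sees only the loss of that action. The optimal regret is $\Theta(\sqrt{AT})$ [1]. Agents that face the same losses can do better by sharing the exploration, provided that they can rely on what they are told. In peer-to-peer and recommendation networks, some participants lie.

Awerbuch and Kleinberg [2] introduced cooperative nonstochastic bandits with dishonest participants, assuming a public channel. Cesa-Bianchi et al. [6] moved the problem to a communication graph, assuming that everyone is honest. Vial et al. [14] allowed both a general graph and malicious agents, assuming stochastic rewards. To the best of our knowledge, it was open whether any polynomial improvement over $\sqrt{AT}$ is possible on sparse graphs when all three assumptions are dropped. We show that it is, and we determine the optimal rate for bounded-degree graphs.

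### 1.1 Malicious neighbors and individual regret bounds

On a bounded-degree graph, an agent can gain a polynomial factor only from observations made many hops away. At each hop, these observations pass through an agent who cannot tell which of her neighbors is honest.

The two usual defenses do not apply. Discarding extreme reports requires an honest local majority. Blocking a neighbor whose recommendation performs poorly requires stationarity. With arbitrary losses, honest advice can fail for a long time, and a malicious neighbor can give excellent advice for as long as it likes.

Instead, each agent can run a no-regret algorithm over her neighbors' advice. Even without delays, the standard analysis then charges $\sqrt T$ per hop, or $r\sqrt T$ over $r$ hops. We reduce this to $\tilde O(\sqrt{rdT})$, delays included. Within $r$ hops there are at least $\min\{r,m\}$ honest agents, who can divide the actions among themselves. The regret is therefore about $\sqrt{rdT}+\sqrt{AT/r}$, which is $(dA)^{1/4}\sqrt T$ at $r=\sqrt{A/d}$.

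### 1.2 Key contributions

- Coop-Relay has individual regret $\tilde O(\sqrt{AT/m}+(dA)^{1/4}\sqrt T+A^{3/2})$ (Theorem 1). It needs no knowledge of the topology, no shared randomness and no cryptography. The bound improves when honest neighborhoods grow faster (Theorem 2).
- Every algorithm has regret $\tilde\Omega(\sqrt{AT/m}+A^{1/4}\sqrt T)$ (Theorem 3). One malicious agent suffices, and it need not be adjacent to the victim.
- A variant handles adaptive losses and arbitrary degrees (Theorem 4).

| Work | Losses | Malicious agents | Network | Guarantee |
|---|---|---|---|---|
| [2] | nonstochastic | yes | public channel | average regret, worse than $\sqrt T$ in $T$ |
| [6] | nonstochastic | no | connected | average regret $\tilde O(\sqrt{AT/m}+A^{1/4}\sqrt T)$ |
| [4] | nonstochastic | no | connected | $\tilde O(\sqrt{(1+A/\deg v)T})$ |
| [14] | stochastic | yes | honest part connected | $O((A/m+b)\log T/\Delta)$ |
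| Theorem 1 | nonstochastic | yes | honest part connected | $\tilde O(\sqrt{AT/m}+(dA)^{1/4}\sqrt T)$ |

*Table 1. Additive terms that do not grow with $T$ are omitted. Here $\Delta$ is the smallest gap, and the omitted term in [14] is polynomial in $1/\Delta$.*

### 1.3 Relation to prior algorithms

Each agent aggregates advice with a version of Exp4 [1]. Using a bandit algorithm to decide whose advice to follow goes back to [2], and dividing the actions among agents is standard [7, 14]. Adding a regularizer to create curvature appears in [5], and the $\chi^2$ form of the Exp4 variance appears in [8]. We interleave two copies of the algorithm as in [15], and our rule for repeating an action resembles that of [10]. We avoid the diameter by using the growth of neighborhoods in a connected graph, as in [3, 6].

The new step is to cancel the variance of every hop against one entropy term, which is paid once for the whole path. We make this cancellation work under delays, and without the agents knowing their positions on the path.

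### 1.4 Related work

**Honest networks.** Individual regret is studied in [4, 16] for nonstochastic losses and in [3] for stochastic ones. The degree-dependent lower bound of [16] concerns a model in which messages carry only the sender's own action, loss and distribution. Our messages are richer. Qiu et al. [12] study agents with different local losses.

**Malicious agents.** Vial et al. [13, 14] test recommendations and block suspicious neighbors, using far less communication than we do. Zhu et al. [17] and Hu et al. [11] filter reports under an honest local majority, and their speedup is limited to one-hop neighborhoods. These results are all for stochastic rewards.

## 2 Model and problem formulation

**Nonstochastic MAB:** Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^A$, with $A\ge2$, are fixed in advance.

**Agents:** The agents are the vertices of an undirected graph. Exactly $m$ of them are honest, and these induce a connected subgraph. Each honest agent has at most $d$ neighbors, where $1\le d\le A$. She knows $A,T,m,d$ and addresses her neighbors by local port numbers.

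In round $t$, honest agent $v$ plays $a^v_t$ and observes $\ell_t(a^v_t)$. She then exchanges one message with each neighbor.

**Malicious agents:** All other agents send arbitrary messages. They may coordinate, and they know the graph, the algorithm and all the losses. They see everything the honest agents have done so far, including the current actions, but not future coin tosses.

**Regret:** The individual regret of an honest agent $v$ is
$$\mathfrak R^v_T=\max_{a\in[A]}\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t^v)-\ell_t(a)\big).$$

**Notation:** Let $N^v_{\le r}$ be the set of honest agents joined to $v$ by a path of at most $r$ edges inside the honest subgraph. As in [3], connectivity gives
$$|N^v_{\le r}|\ge\min\{r,m\},\tag{1}$$
since the set gains an agent with every increase of $r$ until it contains all $m$. We write $\mathrm{unif}$ for the uniform distribution on $[A]$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(AT)$.

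## 3 Warm-up: one hop

Suppose that an agent receives distributions $p_1,\dots,p_N$ over the actions. She forwards $q=\sum_iw_ip_i$, where $w$ are exponential weights with rate $\eta$, and she samples her own action from some $\pi$. Define
$$\chi=\sum_iw_i\sum_a\frac{(p_i(a)-q(a))^2}{\pi(a)},\qquad I=\sum_iw_i\,\mathrm{KL}(p_i\|q).\tag{2}$$
The usual regret bound for $q$ is $(\ln N)/\eta$, plus $\eta\chi$ for each round.

Now add $\gamma\,\mathrm{KL}(p\|\mathrm{unif})$ to the loss of every distribution $p$. The identity
$$\sum_iw_i\,\mathrm{KL}(p_i\|\mathrm{unif})=\mathrm{KL}(q\|\mathrm{unif})+I\tag{3}$$
shows that the mixture beats the average of its components by $\gamma I$. If $\chi=O(NI)$, then $\gamma=\Theta(\eta N)$ cancels the variance, and a hop costs only $(\ln N)/\eta$. The regularizer costs $\gamma T\ln A$ once for the whole path. Over $r$ hops the total is $\tilde O(r/\eta+\eta NT)$, which is $\tilde O(\sqrt{rNT})$ for the best $\eta$.

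The inequality $\chi=O(NI)$ can fail for $\pi=q$. It holds, up to a negligible term, if the agent samples from a flatter mixture than the one she forwards.

**Lemma 1.** Let $\iota\ge\max\{1,\ln N\}$ and let $w$ be a positive probability vector. Let $\tilde w_i\propto w_i^{1/\iota}$ and $\pi=\sum_i\tilde w_ip_i$. Then
$$q\le N\pi,\qquad \sum_i\frac{w_i}{\tilde w_i}\le eN,\qquad \chi\le 2eN\,I+4N^2e^{-\iota}.$$

*Proof.* We have $\tilde w_i\ge w_i^{1/\iota}/N\ge w_i/N$, which gives the first claim. By concavity, $\sum_iw_i^{1-1/\iota}\le N^{1/\iota}\le e$, which gives the second.

If $w_i\ge e^{-\iota}$, then $\pi\ge\max\{p_i,q\}/(eN)$. Taylor's theorem gives
$$x\ln(x/y)-x+y\ge\frac{(x-y)^2}{2\max\{x,y\}}.$$
Hence such an index contributes at most $2eNw_i\mathrm{KL}(p_i\|q)$ to $\chi$.

If $w_i<e^{-\iota}$, use $(p_i-q)^2\le p_i^2+q^2$. The contribution is then at most $w_i/\tilde w_i+Nw_i\le(e+1)Ne^{-\iota}$. ∎

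Two obstacles remain. Advice takes time to travel, and the standard treatment of this delay would cost another factor of $\sqrt r$. Also, an agent does not know how far her advice must still travel. A malicious neighbor can attract her with good advice that arrives too late to be forwarded.

## 4 The Coop-Relay algorithm and individual regret guarantees

**Parameters.** The algorithm takes two positive integers: a radius $r$, and a lower bound $n$ on the size of an honest neighborhood of that radius. Set
$$\iota=\lceil4\ln(2dAT)\rceil,\quad N=(d+1)(\iota+1),\quad \rho=\frac1{6(\iota+1)},\quad \theta=\frac1{8r\iota},\quad A_0=\min\{A,\lceil A\iota/n\rceil\}.$$
Let $\tau$ be the least integer with $(1+\theta)^\tau\ge8T$, and let $M=\binom\tau2$. Finally, set
$$\kappa=\min\Big\{\sqrt{\tfrac r{NT}},\ \tfrac1{2\tau(\tau+N)}\Big\},\quad \eta=\frac{\rho\kappa}8,\quad \eta_0=\min\Big\{\eta,\tfrac1{\sqrt{(N+A_0)T}}\Big\},\quad \gamma=3N\kappa.$$
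These choices give $NT\le e^\iota$, $N+A_0\le e^\iota$, $9T\le2^\iota$, and
$$1/\theta\le\tau=O(r\iota^2),\qquad \kappa M\le\tfrac14,\qquad \gamma\iota\le1,\qquad \eta\tau N\le\rho,\qquad 48\eta\iota\tau^2\le1.\tag{4}$$

**Blocks.** Time is cut into blocks of $\tau$ rounds. Odd and even blocks are handled by separate copies of the algorithm, so one copy communicates while the other plays. Play is arbitrary in the first block and in an incomplete last block.

**Advice.** A piece of advice is a nonnegative array $x(a,h)$ of total mass at most $1$, where $a\in[A]$ and $0\le h\le\tau$. Layer $h$ holds the mass that has travelled $h$ hops.

- Its distribution $p_x$ is the sum of its layers, with the missing mass spread uniformly over $[A]$.
- Its *toll* is $c(x)=\frac\tau T\sum_{a,h}(1+\theta)^hx(a,h)$, which lies in $[0,9\tau]$.
- Its *shift* $\sigma x$ moves each layer $h<\tau$ to $h+1$ and discards layer $\tau$.

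Both $p_x$ and $c(x)$ commute with mixtures. A *stream* is a sequence of advice, one piece for each block of a given parity.

**Learners.** Each agent initially draws a uniformly random set of $A_0$ *own actions*. She runs the following $2\iota+2$ learners, each of which charges a price $\alpha$ per unit of toll.

| Learner | Price $\alpha$ | Playing rate | Forwarding rate |
|---|---|---|---|
| one source | $1$ | $\eta_0$ | $\eta_0$ |
| relay $k=1,\dots,\iota$ | $\alpha_k=1-\frac k{2\iota}$ | $\eta/\iota$ | $\eta$ |
| $\iota+1$ free learners | $0$ | $\eta/\iota$ | does not forward |

The source and the relays each send one stream. The inputs of every learner are the streams sent by the agent and by her neighbors, padded with zero advice to $N$ inputs. The source also has one input for each own action $a$, namely the unit mass at $(a,0)$.

A learner keeps a cumulative estimate $\hat F_i$ for each input, initially zero. Its playing weights $\tilde w$ and forwarding weights $w$ are proportional to $\exp(-\lambda\hat F_i)$, where $\lambda$ is the corresponding rate. In a given block, write $x_i$ for its inputs, $p_i=p_{x_i}$, and $\pi=\sum_i\tilde w_ip_i$.

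**Algorithm 1: Coop-Relay, for one agent and one block $B$.**

1. **Exchange, during the preceding block.** The source and each relay send $\sigma(\sum_iw_ix_i)$ to all neighbors. Layer $h$ is sent in the $h$-th round and needs only layer $h-1$ of the inputs. A received layer is replaced by zero if it is malformed or would raise the total mass of its advice above $1$.

2. **Play.** Choose a learner and one of the three modes below uniformly, so that each pair has probability $\rho$. Unless stated otherwise, the actions in $B$ are independent draws from that learner's $\pi$.
   - *Sample.* Make no change.
   - *Probe.* Draw $J\sim\tilde w$ and a uniform pair $s<t$ in $B$, and play $a_s\sim p_J$. With probability $1/2$, play $a_t=a_s$ and set $Z=2\ell_s(a_s)\ell_t(a_t)$. Otherwise play a fresh $a_t\sim p_J$ and set $Z=-2\ell_s(a_s)\ell_t(a_t)$.
   - *Repeat.* With probability $3\kappa M$, draw a uniform pair $s<t$ in $B$. In round $t$, repeat $a_s$ with probability $1-\ell_s(a_s)$.

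3. **Update.** Every learner adds to $\hat F_i$ the quantity
$$\hat f_i=X_i+Y_i+\gamma\tau\,\mathrm{KL}(p_i\|\mathrm{unif})+\alpha\,c(x_i).$$
   The terms $X_i$ and $Y_i$ are zero except in the following cases.
   - If this learner sampled, $X_i=\frac1\rho\sum_{t\in B}\ell_t(a_t)\,p_i(a_t)/\pi(a_t)$.
   - If this learner probed and $J=i$, $Y_i=\kappa M(2-Z)/(\rho\tilde w_i)$.

Each message consists of $O(A\iota)$ numbers, and the computation is polynomial.

**Theorem 1.** Run Coop-Relay with $r=n=\min\{m,\lceil\sqrt{A/d}\rceil\}$. For every loss sequence and every behavior of the malicious agents, each honest agent $v$ has
$$\mathfrak R^v_T=\tilde O\Big(\sqrt{AT/m}+(dA)^{1/4}\sqrt T+A^{3/2}\Big).$$

By (1), this is a special case of the following bound.

**Theorem 2.** Run Coop-Relay with any $r$ and $n$. Each honest agent $v$ with $|N^v_{\le r}|\ge n$ has
$$\mathfrak R^v_T=\tilde O\Big(\sqrt{(rd+A/n)\,T}+r^2(r+d)\Big).$$

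For example, let $d$ be constant. If the honest agents form a square grid with $m\ge A^{2/3}$, then $r\approx A^{1/3}$ gives $\tilde O(A^{1/6}\sqrt T+A)$. If they form an expander, then $r=O(\log A)$ gives $\tilde O(\sqrt{(1+A/m)T})$.

## 5 Individual regret analysis

Fix the agent $v$, a comparator action $a^\star$, and the parity of the blocks. Condition on all the sets of own actions. Lemmas 2 and 3 are proved in Appendix A.

**Bounding the regret by a surrogate loss.** For a block $B$, let $L_B=\sum_{t\in B}\ell_t$ and define
$$C_B(p)=\sum_{s<t\text{ in }B}\mathrm{Cov}_{a\sim p}\big(\ell_s(a),\ell_t(a)\big),\qquad f_B(p)=\langle p,L_B\rangle-\kappa C_B(p)+\gamma\tau\,\mathrm{KL}(p\|\mathrm{unif}).$$
The second moment of a block estimate has $\tau$ diagonal terms and about $\tau^2$ cross terms. The entropy term will cancel the diagonal terms, and the covariance term will cancel the cross terms. The repeat mode lets an agent collect the covariance term in her actual losses.

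**Lemma 2.** Given the past and the chosen learner, an honest agent's expected loss in block $B$ is $\langle\pi,L_B\rangle-\kappa C_B(\pi)$. In particular, it is at most $f_B(\pi)$.

For a stream $x=(x_B)$, define its surrogate regret and its total toll by
$$\Phi(x)=\mathbb E\sum_B\big(f_B(p_{x_B})-L_B(a^\star)\big),\qquad P(x)=\mathbb E\sum_Bc(x_B)\in[0,9T].$$

**The cost of one hop.** Let
$$\beta=\frac\iota\eta+\frac{2\gamma T}\tau+2,\qquad \beta'=\frac{\iota^2}\eta+2\gamma T+100\iota\sqrt{(N+A_0)T}+1.$$
We will pay $\beta$ at each hop, and $\beta'$ only at the two ends of the path.

**Lemma 3.** Consider a learner of an honest agent, with price $\alpha$, and any of its input streams $x$.

(a) Its playing stream $z=\sum_i\tilde w_ix_i$ satisfies $\Phi(z)\le\Phi(x)+\alpha P(x)+\beta'$.

(b) If the learner is a relay, its outgoing stream $x'$ satisfies
$$\Phi(x')+(\alpha-2\theta)P(x')\le\Phi(x)+\alpha P(x)+\beta.$$
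If it is the source, the same holds with $\beta'$ in place of $\beta$.

**Propagation along an honest path.** Part (b) loses $2\theta P(x')$, which is large when the advice carries a large toll. In that case, moving to a relay with a slightly lower price saves enough to cover the loss. This is why each agent keeps several relays.

**Lemma 4.** Suppose that $a^\star$ is an own action of some agent in $N^v_{\le r}$. Then $v$ sends a stream $x$ with
$$\Phi(x)+\tfrac12P(x)\le\gamma T\iota+\beta'+r\beta+2.$$

*Proof.* Let $u_0,\dots,u_g=v$ be an honest path from the owner to $v$, with $g\le r$. Let $x^0$ be the stream sent by the source of $u_0$, and set $k_{-1}=1$. Given $x^j$, let $k_j$ be the least integer $k\ge k_{j-1}$ with $P(x^j)\le2^k$. Since $9T\le2^\iota$, we have $k_j\le\iota$. Let $x^{j+1}$ be the stream sent by relay $k_j$ of $u_{j+1}$. These choices depend only on expectations, so they are deterministic. Define
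$$W_j=\Phi(x^j)+\alpha_{k_j}P(x^j)+\frac{2^{k_j}}{4\iota}.$$

The input that represents $a^\star$ has $\Phi\le\gamma T\iota$ and $P\le1$. Lemma 3(b) therefore gives
$$\Phi(x^0)+(1-2\theta)P(x^0)\le\gamma T\iota+\beta'+1.$$
If $k_0=1$, then $\alpha_1\le1-2\theta$ and the last term of $W_0$ is at most $1$. If $k_0\ge2$, then $P(x^0)>2^{k_0-1}$ and $1-2\theta-\alpha_{k_0}\ge\frac1{2\iota}$. In both cases, $W_0\le\gamma T\iota+\beta'+2$.

For the inductive step, write $k=k_j$ and $k'=k_{j+1}$. By Lemma 3(b),
$$\Phi(x^{j+1})+\alpha_kP(x^{j+1})+\frac{2^k}{4\iota}\le W_j+\beta+2\theta\,2^{k'}.$$
The left side is at least $W_{j+1}$. This is an equality if $k'=k$. If $k'>k$, it follows from $P(x^{j+1})>2^{k'-1}$ and $\alpha_k-\alpha_{k'}\ge\frac1{2\iota}$.

The sequence $k_j$ is nondecreasing, so $W_g\le W_0+r\beta+2\theta r\,2^{k_g}$. Since $2\theta r=\frac1{4\iota}$, the last term cancels the last term of $W_g$. Finally, $\alpha_{k_g}\ge\frac12$. ∎

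**Combining the results.**

*Proof of Theorem 2.* The hypothesis of Lemma 4 fails with probability at most $(1-A_0/A)^n\le e^{-\iota}\le1/T$. This event contributes at most $1$ to the regret.

Otherwise, the stream $x$ from Lemma 4 is an input of every learner of $v$. Half of these learners have price $0$, so their average price is at most $1/2$. By Lemmas 2 and 3(a), the regret on the blocks of one parity is at most $\Phi(x)+\frac12P(x)+\beta'$.

Add the two parities and the at most $2\tau$ rounds of arbitrary play. Since $\tau\ge r$,
$$\mathfrak R_T^v=O(\gamma T\iota+\beta'+r\beta+\tau)=\tilde O\Big(\frac r\kappa+N\kappa T+\sqrt{(N+A_0)T}\Big).$$
The choice of $\kappa$ bounds the first two terms by $O(\sqrt{rNT}+r\tau(\tau+N))$. To finish, substitute $N=\tilde O(d)$, $\tau=\tilde O(r)$ and $A_0=\tilde O(1+A/n)$. ∎

## 6 Lower bound

**Theorem 3.** Let $T\ge A\ge32$, $m\ge1$ and $d\ge3$. For every algorithm, there are a graph, a loss sequence, a malicious strategy and an honest agent $v$ such that
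$$\mathfrak R^v_T=\Omega\Big(\sqrt{AT/m}+\frac{A^{1/4}\sqrt T}{\log^{3/4}A}\Big).$$
The honest agents form a path. There is at most one malicious agent, and it is not adjacent to $v$. The bound holds even with shared randomness and unbounded messages.

Together, Theorems 1 and 3 show that for constant $d\ge3$ and $T\ge A^{5/2}$, the minimax individual regret is
$$\tilde\Theta\big(\sqrt{AT/m}+A^{1/4}\sqrt T\big).$$

The idea of the proof is as follows. The malicious agent simulates a large tree of honest-looking agents, in the spirit of [9]. Different branches claim different best actions. A claimed advantage of $\varepsilon$ takes about $\varepsilon^{-2}$ rounds to check, so the true claim advances only about $S=\varepsilon^2T$ hops. The $S$ agents that it does not reach can examine about $S^2$ actions on their own. This is too few when $S\ll\sqrt A$. Appendix B gives the proof.

## 7 Adaptive losses and unbounded degrees

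Now let $\ell_t$ depend on everything that happened before round $t$. In place of the degree bound, assume that each honest agent has at most $b$ malicious neighbors, where $1\le b\le A$ is known.

**Theorem 4.** In this setting, a variant of Coop-Relay gives every honest agent
$$\mathfrak R_T^v=\tilde O\Big(\sqrt{AT/m}+\big(A^{1/3}+(bA)^{1/4}\big)\sqrt T+A\Big).$$

An adaptive adversary can defeat the repeat mode. The variant therefore drops the covariance term and increases $\gamma$. Appendix C gives the details.

## 8 Future work

Our bounds match for bounded degree and $T\ge A^{5/2}$. We have not shown that the factor $d^{1/4}$ or the additive term is necessary. For adaptive losses or unbounded degrees, with constant $b$, our bounds leave the exponent of $A$ between $1/4$ and $1/3$.

In our lower bound, the malicious agent must watch honest play to keep its reports consistent. It would be interesting to know whether private actions allow smaller regret. Reducing the message size from $\tilde O(A)$ numbers to polylogarithmically many bits is another natural goal.

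## A Omitted proofs from Section 5

Write $\mathbb E_B$ for expectation given everything before block $B$. This conditioning fixes all weights and inputs for $B$, including the malicious inputs. The agent's actions in $B$ do not depend on messages received during $B$.

### A.1 Proof of Lemma 2

In the sample and probe modes, every action has marginal distribution $\pi$. In the repeat mode, given a selected pair $s<t$, the expected loss in round $t$ is
$$\mathbb E_{a\sim\pi}\big[(1-\ell_s(a))\ell_t(a)\big]+\langle\pi,\ell_s\rangle\langle\pi,\ell_t\rangle=\langle\pi,\ell_t\rangle-\mathrm{Cov}_\pi(\ell_s,\ell_t).$$
The other rounds are unaffected. Given the learner, each pair is selected in this way with probability $\frac13\cdot3\kappa M\cdot\frac1M=\kappa$. Summing over the pairs proves the claim. ∎

### A.2 A bound for exponential weights

Fix a learner with price $\alpha$ and $N'$ inputs. In this subsection, $w$ denotes either of its weight vectors, and $\lambda\le\eta$ is the corresponding rate. Let $y=\sum_iw_ix_i$ and $q=p_y$, and define $\chi$ and $I$ by (2). We have $q\le N\pi$: either $q=\pi$, or Lemma 1 applies.

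By the law of total covariance,
$$G:=C_B(q)-\sum_iw_iC_B(p_i)=\sum_iw_i\sum_{s<t}\langle p_i-q,\ell_s\rangle\langle p_i-q,\ell_t\rangle.\tag{5}$$
Adding the $\tau$ diagonal terms, each at most $1$, to $2G$ gives an average of squares. Hence $G\ge-\tau/2$.

**Lemma 5.** For every input stream $x$,
$$\Phi(y)+\alpha(1-\theta)P(y)\le\Phi(x)+\alpha P(x)+\frac\iota\lambda+\mathbb E\sum_B\mathcal E_B,$$
where
$$\mathcal E_B=\frac{4\lambda}\rho\Big(\tau\chi+2G+\sum_i\frac{w_i}{\tilde w_i}\Big)+\gamma-\kappa G-\gamma\tau I.$$

*Proof.* **Means.** We have $\mathbb E_BX_i=\langle p_i,L_B\rangle$. In a probe with $J=i$, the mean of $Z$ is $C_B(p_i)/M$. Therefore
$$\mathbb E_B\hat f_i=f_B(p_i)+\alpha c(x_i)+2\kappa M.\tag{6}$$
By (3) and (5),
$$\sum_iw_if_B(p_i)=f_B(q)+\kappa G+\gamma\tau I.\tag{7}$$

**Potential bound.** Let $\bar X=\sum_iw_iX_i$. Since $q\le N\pi$, we have $\bar X\le\tau N/\rho$. Also $\hat f_i\ge0$, so (4) gives $\lambda(\hat f_i-\bar X)\ge-1$.

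Subtracting $\bar X$ from all estimates does not change the weights. Apply the standard potential argument with $e^{-\xi}\le1-\xi+\xi^2$ for $\xi\ge-1$. For every input $j$, it gives
$$\sum_B\Big(\sum_iw_i\hat f_i-\hat f_j\Big)\le\frac{\ln N'}\lambda+\lambda\sum_B\sum_iw_i(\hat f_i-\bar X)^2.\tag{8}$$

**Second moments.** The quantity $\hat f_i-\bar X$ is a sum of four terms. Its square is at most four times the sum of their squares, and we bound these in turn.

1. In the sample mode, $\rho(X_i-\bar X)$ is a sum of independent variables $\ell_t(a_t)(p_i-q)(a_t)/\pi(a_t)$. Their means are $\langle p_i-q,\ell_t\rangle$. Expanding the square and using (5),
$$\sum_iw_i\mathbb E_B(X_i-\bar X)^2\le\frac{\tau\chi+2G}\rho.$$
2. Since $0\le2-Z\le4$ and $\kappa M\le\frac14$, we have $\mathbb E_BY_i^2\le1/(\rho\tilde w_i)$.
3. The entropy term is at most $\gamma\tau\iota$. By (4), $4\lambda(\gamma\tau\iota)^2\le\gamma$.
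4. Since $c(x_i)\le9\tau$ and $36\eta\tau\le1/\tau\le\theta$, we have $4\lambda(\alpha c(x_i))^2\le\theta\alpha c(x_i)$.

Take expectations in (8), and substitute (6), (7), these four bounds and $\ln N'\le\iota$. ∎

### A.3 The effect of the shift

**Lemma 6.** For every stream $y$ and every $\alpha\in[\frac12,1]$,
$$\Phi(\sigma y)+(\alpha-2\theta)P(\sigma y)\le\Phi(y)+\alpha(1-\theta)P(y)+1.$$

*Proof.* Fix a block and let $\mu$ be the mass of layer $\tau$. There are distributions $p'$ and $p''$ with
$$p_y=(1-\mu)p'+\mu p'',\qquad p_{\sigma y}=(1-\mu)p'+\mu\,\mathrm{unif}.$$
The linear term of $f_B$ increases by at most $\tau\mu$. Each covariance changes by at most $3\mu$, so the covariance term increases by at most $3\kappa M\mu\le\mu$.

Let $H$ denote entropy and $H_2$ binary entropy. Then
$$H(p_y)\le(1-\mu)H(p')+\mu\ln A+H_2(\mu)\le H(p_{\sigma y})+H_2(\mu).$$
Moreover, $H_2(\mu)\le\mu\ln T+\ln(1+1/T)$. Since $\gamma\iota\le1$, the entropy term increases by at most $\tau\mu+\tau/T$. In total, $f_B$ increases by at most $3\tau\mu+\tau/T$.

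The discarded layer has toll at least $8\tau\mu$, so $c(\sigma y)\le(1+\theta)c(y)-8\tau\mu$. Multiply this by $\alpha-2\theta\ge\frac38$, which cancels the term $3\tau\mu$. Now use $(\alpha-2\theta)(1+\theta)\le\alpha(1-\theta)$ and sum over at most $T/\tau$ blocks. ∎

### A.4 Proof of Lemma 3

**Forwarding weights of a relay.** Here $4\lambda/\rho=\kappa/2$, so the terms containing $G$ cancel. By Lemma 1,
$$\mathcal E_B\le(eN\kappa-\gamma)\tau I+2\kappa\tau N^2e^{-\iota}+\tfrac12eN\kappa+\gamma\le\frac\tau T+2\gamma.$$
Lemmas 5 and 6 now give part (b) for relays.

**Playing weights.** Here $w=\tilde w$, so $\sum_iw_i/\tilde w_i=N'$. Also $w_ip_i\le\pi$, which gives $\chi\le\sum_{i,a}w_ip_i(a)^2/\pi(a)\le N'$. Since $G\ge-\tau/2$ and $0\le8\lambda/\rho\le\kappa$, the terms containing $G$ total at most $\kappa\tau/2$. The error in Lemma 5 is thus at most
$$\frac\iota\lambda+\frac{8\lambda N'T}\rho+\gamma T.$$
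This is at most $\beta'-1$, both for $(\lambda,N')=(\eta/\iota,N)$ and for $(\lambda,N')=(\eta_0,N+A_0)$. Dropping the nonnegative toll on the left of Lemma 5 gives part (a).

The source forwards with its playing weights, so Lemma 6 gives part (b) for the source. ∎

## B Proof of Theorem 3

The notation in this appendix is local. Draw $a^\star$ uniformly. Let the losses be independent Bernoulli variables, with mean $\frac12-\varepsilon$ for $a^\star$ and $\frac12$ otherwise, where $\varepsilon\le\frac14$. We use
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\varepsilon)\big)\le4\varepsilon^2.$$
If $\Pr(a_t^v=a^\star)\le\frac12$ for every $t$, the expected regret is at least $\varepsilon T/2$. Averaging then yields a fixed graph and loss sequence with at least this regret.

### B.1 The first term

Use a path with no malicious agents, and set $\varepsilon^2=A/(32mT)$. Compare with the process in which all means are $\frac12$. The agents observe at most $mT$ entries in total. The divergence from that process, averaged over $a^\star$, is therefore at most $4\varepsilon^2mT/A=\frac18$.

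Pinsker's and Jensen's inequalities give $\Pr(a^v_t=a^\star)\le\frac1A+\frac14$. Hence the regret is $\Omega(\sqrt{AT/m})$.

### B.2 The second term

Set
$$k=\lceil2\log_2A\rceil,\quad S=\frac{\sqrt{A/k^3}}{100},\quad \varepsilon^2=\frac ST,\quad h=\Big\lfloor\frac1{2k^2\varepsilon^2}\Big\rfloor,\quad E=\Big\lceil\frac Th\Big\rceil.$$
Since $T\ge A$, we have $2k^2\varepsilon^2\le1$. It follows that $h\ge1/(4k^2\varepsilon^2)$ and $Ek+1\le4k^3S+2k$.

If $m\le Ek+1$, then $m=O(\sqrt{Ak^3})$, and Section B.1 already proves the claim. Assume from now on that $m\ge Ek+2$.

**The tree.** A *gadget* is a complete binary tree with $k$ levels of nodes and $2^k$ exits below its last level. The root $v$ has one child, which is the top node of a gadget of layer $E$. For $j\ge2$, each exit of a layer-$j$ gadget leads to a separate layer-$(j-1)$ gadget. Each exit of a layer-$1$ gadget leads to a separate *terminal*, which is a path of $m-Ek-1$ nodes.

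Give each terminal an independent uniform label in $[A]$. Let each gadget choose an independent uniform exit and inherit the label found there. The $k$ nodes that lead to the chosen exit form the gadget's *spine*.

Following the chosen exits from $v$ through the end of a terminal gives a path of $m$ nodes. These are the honest agents, and $a^\star$ is their common label. We assign this label to $v$ as well.

**Two processes.** Every node of the tree runs the algorithm. A node that plays $a$ draws a fresh bit. The bit has mean $\frac12-\varepsilon$ if the node is *active* and its label is $a$, and mean $\frac12$ otherwise. The node then observes the bit drawn by the highest node on its path to $v$, itself included, that played $a$ in this round.

In the process $\mathbb Q$, terminal nodes are always active, and the spine of a layer-$j$ gadget is active in rounds $t>(j-1)h$. No other node is ever active. The process $\mathbb P$ is the same, except that the honest agents are always active.

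The process $\mathbb P$ is a legal execution. All ancestors of an honest agent are honest. Hence honest agents that play the same action in a round observe the same fresh bit, and it has the correct mean.

One malicious agent occupies the remaining port of every honest spine node and simulates everything off the honest path. To do so, it needs only the path, $a^\star$, and the honest agents' actions and observations up to the current round. All honest degrees are at most $3$.

**Lemma 7.** Let $(j-1)h<t\le jh$. Under $\mathbb Q$, each honest agent above layer $j$, including $v$, plays $a^\star$ in round $t$ with probability at most $8/A$.

*Proof.* Condition on the exits in the layers above $j$. This fixes the agent in question and the honest gadget $g$ of layer $j$. Condition also on the terminal labels and on the exits of all other gadgets. The exit $Y$ of $g$ is still uniform, and $a^\star$ is the label found at $Y$. Let $\varphi\ge1/A$ be the largest fraction of the exits of $g$ that share a label.

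Let $\mathbb Q_0$ be the process $\mathbb Q$ with the spine of $g$ kept inactive. No node above layer $j$ is active by round $t$, so under $\mathbb Q_0$ the history is independent of $Y$. The event in the lemma thus has probability at most $\varphi$ under $\mathbb Q_0$.

Let $\Lambda$ be the likelihood ratio of $\mathbb Q$ to $\mathbb Q_0$ on $Y$ and the history before round $t$. It is a product of at most $kh$ factors. Under $\mathbb Q_0$, each factor is conditionally uniform on $\{1-2\varepsilon,1+2\varepsilon\}$. Therefore
$$\mathbb E_{\mathbb Q_0}\Lambda^k\le\cosh(2k\varepsilon)^{kh}\le\exp(2k^3\varepsilon^2h)\le e^k.$$
By Hölder's inequality, the probability of the event under $\mathbb Q$ is at most
$$e\,\varphi^{1-1/k}\le eA^{1/k}\varphi\le4\varphi.$$

It remains to average over the labels. The $2^k$ labels at the exits of $g$ are independent and uniform. If $\varphi_a$ is the fraction of them equal to $a$, then
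$$\mathbb E\varphi\le\frac1A+\Big(\sum_a\mathrm{Var}\,\varphi_a\Big)^{1/2}\le\frac1A+2^{-k/2}\le\frac2A.\qquad∎$$

The conditional laws in $\mathbb Q$ and $\mathbb P$ differ only when $a^\star$ is played by an honest agent who is inactive under $\mathbb Q$. There are at most $Ek+1$ such agents in any round, and Lemma 7 covers all of them. By the chain rule,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le T(Ek+1)\cdot\frac8A\cdot4\varepsilon^2\le\frac{32S(4k^3S+2k)}A\le\frac18.$$
Lemma 7 and Pinsker's inequality give $\mathbb P(a^v_t=a^\star)\le\frac8A+\frac14\le\frac12$ for every $t$. The regret is therefore at least
$$\frac{\sqrt{ST}}2=\Omega\Big(\frac{A^{1/4}\sqrt T}{\log^{3/4}A}\Big).$$
Taking the worse of the two constructions proves Theorem 3. ∎

## C Proof of Theorem 4

**Reducing the degree.** Set $r=n=\min\{m,\lceil A^{1/3}\rceil,\lceil\sqrt{A/b}\rceil\}$ and $d=r+b$. Each agent sends to all her neighbors. She listens to all of them if she has at most $d$, and otherwise to an arbitrary fixed set of $d$.

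Lemma 4 needs only an honest path on which each agent listens to her predecessor. Let $R_j$ be the set of honest agents with such a path of length at most $j$ to $v$. If some member of $R_{r-1}$ ignores a neighbor, then she listens to at least $r$ honest agents, all of which lie in $R_r$. Otherwise $R_r=N^v_{\le r}$. In both cases $|R_r|\ge n$.

**Changing the estimates.** Delete the covariance term from $f_B$ and set $Y_i=0$. Take
$$\kappa=\min\Big\{\sqrt{\tfrac r{(N+\tau)T}},\ \tfrac1{2\tau(\tau+N)}\Big\},\qquad \gamma=(3N+\tau)\kappa,$$
and keep the other parameter definitions. The inequalities (4) still hold.

In each round separately, choose a uniform learner and play a draw from its $\pi$. Each learner is chosen with probability $3\rho$ and uses
$$X_i=\frac1{3\rho}\sum_{t\in B}\mathbf 1\{\text{this learner is chosen in round }t\}\,\frac{\ell_t(a_t)p_i(a_t)}{\pi(a_t)}.$$

**Adjusting the analysis.** The vector $\ell_t$ is fixed before the coins of round $t$ are tossed. Thus $\mathbb E_BX_i=\mathbb E_B\langle p_i,L_B\rangle$. For the same reason, the agent's expected block loss is the average of $\mathbb E_B\langle\pi,L_B\rangle$ over her learners. This replaces Lemma 2.

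Next, $X_i-\bar X$ equals $\langle p_i-q,L_B\rangle$ plus a sum of $\tau$ martingale differences. Each difference has conditional variance at most $\frac1{3\rho}\sum_a(p_i(a)-q(a))^2/\pi(a)$. Pinsker's inequality gives $\langle p_i-q,L_B\rangle^2\le\tau^2\mathrm{KL}(p_i\|q)/2$. Hence
$$\sum_iw_i\mathbb E_B(X_i-\bar X)^2\le\frac{\tau\chi}\rho+\tau^2I.$$

Lemma 5 therefore holds with the terms containing $G$ removed and $4\lambda\tau^2I$ added. Since $4\lambda\le\kappa$, the new summand $\tau\kappa$ in $\gamma$ cancels this addition. The proof of Lemma 6 holds for every realization of the losses, so Lemmas 3 and 4 follow as before.

The argument for Theorem 2 now gives
$$\mathfrak R_T^v=\tilde O\Big(\frac r\kappa+\gamma T+\sqrt{(N+A_0)T}\Big)=\tilde O\Big(\sqrt{\big(r(r+b)+A/r\big)T}+r^2(r+b)\Big).$$
Substituting the value of $r$ proves the theorem. ∎
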